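# OPTIMAL MEAN BOUNDS AND TWO-SIDED DISPERSION BOUNDS FOR THE MOORE-PENROSE INVERSE OF A WISHART MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a real $p\times p$ Wishart matrix with $n<p$ degrees of freedom and a positive definite scale matrix. The dispersion matrix of its Moore-Penrose inverse is shown to lie between $(1-c\nu^{-1/2})\mathcal V$ and $(1+c\nu^{-1/2})\mathcal V$ in the Löwner ordering. Here $\mathcal V$ is explicit, $c$ is an absolute constant, and $\nu$ is an effective dimension which is assumed to exceed an absolute constant. Nothing else is required of $n$, $p$ or the scale matrix. For $p>n+1$, the best possible bounds for the eigenvalues of the mean are also found, given an interval containing the eigenvalues of the scale matrix.

## 1. Introduction

Let $X$ be a real $p\times n$ matrix with independent $N_p(0,\Sigma)$ columns, so that $W=XX'\sim W_p(\Sigma,n)$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_p>0$. Only the singular case $p>n$ is considered, in which the Moore-Penrose inverse equals $W^+=X(X'X)^{-2}X'$. Its dispersion $D[W^+]$ is the covariance matrix of $\operatorname{vec}W^+$. Inequalities between symmetric matrices refer to the Löwner ordering.

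The matrix $W^+$ stands in for $W^{-1}$ in high-dimensional discriminant functions and portfolio weights (see [1, 8]). To judge the accuracy of such statistics one needs $E[W^+]$ and $D[W^+]$. Cook and Forzani [6] calculated both for $\Sigma=I_p$. For general $\Sigma$ the following bounds are known.

**Proposition 1.1** (Imori and von Rosen [8]). *Put $a_1=n/\{p(p-n-1)\}$, $d_0=1/\{(p-n-1)(p-n-3)\}$ and $d_1=d_0n(n+2)/\{p(p+2)\}$.*

(i) *If $p>n+1$, then $a_1\lambda_1^{-2}\Sigma\le E[W^+]\le a_1\lambda_p^{-2}\Sigma$ and $E[W^+]\le\{(p-n-1)\lambda_p\}^{-1}I_p$.*

(ii) *If $p>n+3$, then for all $\alpha\in\mathbb R^p$,*
$$D[\alpha'W^+\alpha]\le\min\{d_1\lambda_p^{-4}(\alpha'\Sigma\alpha)^2,\ d_0\lambda_p^{-2}(\alpha'\alpha)^2\}-a_1^2\lambda_1^{-4}(\alpha'\Sigma\alpha)^2 .$$

Statement (ii) gives no lower bound, and it concerns $D[\operatorname{tr}AW^+]$ only for $A=\alpha\alpha'$.

Most other results are asymptotic, with $p/n$ convergent and $\Sigma$ bounded. Bodnar and Parolya [4] found first-order limits of weighted traces of $W^+$. Bodnar, Dette and Parolya [3] proved a central limit theorem for its linear spectral statistics, in the tradition of Bai and Silverstein [2]. Hu, Yang and Han [7] obtained limiting variances, as contour integrals, for $\operatorname{tr}Af(W/n)$ with $f$ analytic. Cheng and Montanari [5] and Misiakiewicz and Saeed [10] allow ill-conditioned $\Sigma$ and obtain non-asymptotic approximations of resolvent functionals. These are first-order approximations, and they do not identify variances.

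The main result of this article determines the whole of $D[W^+]$ with a uniform relative error. Define $\kappa>0$, $Q$, $M$ and $\nu$ by
$$Q=\Sigma(\Sigma+\kappa I_p)^{-1},\qquad \operatorname{tr}Q=n,\qquad M=Q(I_p-Q),\qquad \nu=\operatorname{tr}M .$$
Theorem 3.4 gives an explicit matrix $\mathcal V$ and absolute constants $c,\nu_0$ such that
$$(1-c\nu^{-1/2})\mathcal V\le D[W^+]\le(1+c\nu^{-1/2})\mathcal V\qquad\text{if }\nu\ge\nu_0 .$$
Thus the variance of every linear function of $W^+$ is found, however small it is. The number $\nu$ is large as soon as many eigenvalues on both sides of $\lambda_n$ are comparable (Lemma 2.2). Hence $\lambda_1/\lambda_p$ may be arbitrarily large, and $p/n$ may tend to one or to infinity. It follows that Proposition 1.1 (ii) overestimates the variance by a factor of order at least $\nu$ whenever $\nu\ge\nu_0$ and $\lambda_1/\lambda_p$ stays away from one.

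Proposition 1.1 (i) is improved for all $p>n+1$ in Theorem 3.1, where the optimal eigenvalue bounds are found.

## 2. Preparation

This section contains the estimates needed for the dispersion. The eigenvalues of $Q$, $I_p-Q$ and $M$ are denoted by $q_i=\lambda_i/(\lambda_i+\kappa)$, $\bar q_i$ and $m_i$. The spectral, Frobenius and $L^r$ norms are written $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_r$.

**Definition 2.1.** For symmetric $p\times p$ matrices $B$ and $C$, let
$$\ell(B)=\nu^{-1}\operatorname{tr}QB,\qquad \langle B,C\rangle=\nu^{-1}\operatorname{tr}BC+\ell(B)\ell(C),\qquad \|B\|_Q^2=\langle B,B\rangle .$$
Moreover, let $\varepsilon=\ell(M)$ and $\gamma=\|M\|_Q^2$.

The following consequences will be used without comment:
$$\sum q_im_i=\varepsilon\nu,\qquad \sum m_i^2+\varepsilon^2\nu=\gamma\nu,\qquad \varepsilon^2\le\gamma\le2,\qquad m_i\le\sqrt{\gamma\nu}.$$
Since $\gamma$ can be arbitrarily small, its powers must be kept in all error terms.

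**Lemma 2.2.** *Let $\delta=\sum_{j>n}q_j$. Then $\delta\le\nu\le\min\{2\delta,n,p-n\}$. For $1\le k\le\min\{n,p-n\}$,*
$$\nu\ge k\big/\big(1+\sqrt{\lambda_{n-k+1}/\lambda_{n+k}}\big).$$

*Proof.* Since $\operatorname{tr}Q=n$, also $\delta=\sum_{i\le n}\bar q_i$. The upper bounds follow from $m_i\le\min\{q_i,\bar q_i\}$, and $\nu\ge q_n\delta+\bar q_n\delta=\delta$. At least one of $\kappa/\lambda_{n+k}$ and $\lambda_{n-k+1}/\kappa$ is at most the displayed square root. Now use $\delta\ge k\max\{q_{n+k},\bar q_{n-k+1}\}$. □

In the rest of this section $\Sigma$ is diagonal and scaled so that $\kappa\nu=1$, that is,
$$\lambda_i=q_i/(\nu\bar q_i).\tag{2.1}$$
For a random variable or matrix $Z$, the notation $Z=O(x)$ means that, for each fixed $r$, the $L^r$ norm of $\|Z\|$ is at most $c_rx$ whenever $\nu\ge\nu_r$. The constants $c_r,\nu_r$ do not depend on $n$, $p$, $\Sigma$, row indices or test matrices. Such bounds can be multiplied and summed by the inequalities of Hölder and Minkowski. Only finitely many $r$ enter the final result.

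Put
$$G=X'X,\quad H=G^{-1},\quad N=H^2-H,\quad P=XHX',\quad t_k=\operatorname{tr}H^k,$$
$$\beta_0=\operatorname{tr}Q(I-P),\qquad \beta_k=\operatorname{tr}QXH^{k+1}X'\quad(k\ge1).$$
Then $0\le\beta_k\le t_k$ for $k\ge1$. Since $I-P$ is a projector of rank $p-n$, Lemma 2.2 gives $\beta_0\ge\delta\ge\nu/2$.

The first tool is Gaussian integration by parts, a standard method for random matrices (see [11]). Define, with $k\ge1$ in the second line,
$$\begin{aligned}
\Delta_0&=\beta_0(t_1-\nu)-\beta_1,\\
\Delta_k&=\beta_0t_{k+1}-\nu(t_k-\beta_k)-\sum_{l=1}^k\beta_lt_{k+1-l}-(k+1)\beta_{k+1},\\
\Delta_*&=\nu(\beta_0-\nu)+(t_1-\nu)\operatorname{tr}Q^2(I-P)-\operatorname{tr}Q^2W^+ .
\end{aligned}$$

**Lemma 2.3.** *Let $f(t)$ be a polynomial of degree $s$, or $t^s$ with $s\ge0$, or $(t-\nu)_+^s$ with $s\ge2$. If $j\ge1$, $k\ge0$ and $k+1+js\le\nu/4$, then*
$$E[\Delta_kf(t_j)]=2jE[\beta_{j+k+1}f'(t_j)],\tag{2.2}$$
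$$E[\Delta_*f(\beta_0)]=2E[\operatorname{tr}\{Q(I-P)Q^2W^+\}f'(\beta_0)].\tag{2.3}$$

*Proof.* For symmetric $A$, the vector field $X\mapsto AXH^{k+1}$ has divergence
$$t_{k+1}\operatorname{tr}A-\sum_{l=1}^{k+1}\big\{t_{k+2-l}\operatorname{tr}AXH^lX'+\operatorname{tr}AXH^{k+2}X'\big\}.$$
Integrate by parts against the density of $X$, using $\Sigma^{-1}Q=\nu(I-Q)$.

For $A=Q$, the derivative of $t_j$ along the field is $-2j\beta_{j+k+1}$, and $\operatorname{tr}(I-Q)P=\beta_0$. This gives (2.2). For $A=Q^2$ and $k=0$, the derivative of $\beta_0$ is $-2\operatorname{tr}Q(I-P)Q^2W^+$, and $\operatorname{tr}Q^2(I-P)-\operatorname{tr}MP=\beta_0-\nu$. This gives (2.3).

To justify the integration, replace $H$ by $(G+zI)^{-1}$ and let $z\downarrow0$. The integrands are dominated by a multiple of $(1+\|H\|)^{k+1+js}$. This is integrable, because $G/\lambda_p$ dominates a $W_n(I_n,p)$ matrix, whose inverse has all moments of order below $(p-n+1)/2$. □

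With $f(t)=(t-t_0)^{2r-1}$ for a constant $t_0$, these identities will take the form
$$E[(\omega Z-U)Z^{2r-1}]=(2r-1)E[VZ^{2r-2}],\qquad\omega\ge\nu/2.$$
Hölder's inequality yields $\frac\nu2\|Z\|_{2r}^2\le\|U\|_{2r}\|Z\|_{2r}+2r\|V\|_r$. Hence
$$U=O(\nu x)\ \text{ and }\ V=O(\nu x^2)\quad\text{imply}\quad Z=O(x).\tag{2.4}$$

**Lemma 2.4.** *$H=O(1)$ and $t_1=\nu+O(1)$. In particular, $t_k=O(\nu)$ for each fixed $k$.*

*Proof.* Let $\rho=\lfloor\nu/8\rfloor$ and $Z=(t_1-\nu)_+$. By (2.2) with $k=0$, $j=1$ and $f(t_1)=Z^{\rho-1}$,
$$\tfrac\nu2E[Z^\rho]\le2\rho E[(Z+\nu)^2Z^{\rho-2}].$$
Thus $\sqrt2\|Z\|_\rho\le\|Z\|_\rho+\nu$, and $\|t_1\|_\rho\le4\nu$.

For $1\le k<\rho$, take $j=k+1$, $r=\rho/j$ and $f(t)=t^{r-1}$. Since $\beta_{2j}\le t_j^2$,
$$\Big(\frac\nu2-2\rho\Big)E[t_{k+1}^r]\le E\Big[\Big(\nu t_k+\sum_{l=1}^kt_lt_{k+1-l}\Big)t_{k+1}^{r-1}\Big].$$
Put $x_1=4$ and $x_k=\|t_k\|_{\rho/k}/\nu$ for $k\ge2$. Hölder's inequality gives $x_{k+1}\le5\sum_{l=1}^kx_lx_{k+1-l}$. Comparison with the Catalan recursion gives $x_k\le80^k$.

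Consequently $E\|H\|^\rho\le E[t_\rho]\le80^\rho\nu$, so $H=O(1)$. Now $\beta_1,\beta_2=O(\nu)$, and (2.4) applied to $\Delta_0$ gives $t_1-\nu=O(1)$. □

Next the entries of $P$ and $W^+$ are standardized. Write the rows of $X$ as $\sqrt{\lambda_i}\,y_i'$, with independent $y_i\sim N_n(0,I)$. Add two auxiliary indices $p+1,p+2$, with $\lambda_i=q_i=m_i=0$, $\bar q_i=1$ and two further independent standard normal vectors $y_i$. Define $u_i$, $\Xi$, $\Psi$ and $\Theta$ by
$$u_i=\frac{Hy_i}{\bar q_i},\qquad \Xi_{ij}=\frac{y_i'Hy_j}{\nu\bar q_i\bar q_j}-\frac{\delta_{ij}}{\bar q_i},\qquad \Psi_{ij}=\frac{u_i'u_j}{\nu},$$
$$\Psi_{ij}=\delta_{ij}+(1+\varepsilon-q_i-q_j)\Xi_{ij}+\Theta_{ij}.\tag{2.5}$$
By (2.1), for $i,j\le p$,
$$P_{ij}=q_i\delta_{ij}+\sqrt{m_im_j}\,\Xi_{ij},\qquad W^+_{ij}=\sqrt{m_im_j}\,\Psi_{ij}.\tag{2.6}$$

Let $S$ be a set of at most four indices. Let $Y_S$ have rows $y_i'$ and $U_S$ have columns $u_i$, $i\in S$. On other matrices the subscript $S$ denotes a principal submatrix. Put
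$$\hat H=(G-Y_S'\Sigma_SY_S)^{-1},\qquad\hat N=\hat H^2-\hat H,$$
$$L=\nu^{-1}Y_S\hat HY_S'-I,\qquad F=\nu^{-1}Y_S\hat NY_S',\qquad\Gamma=(I+Q_SL)^{-1}.$$
The matrix $\hat H$ is independent of $Y_S$. The Woodbury identity gives $U_S=\hat HY_S'\Gamma$, and therefore
$$\Xi_S=L\Gamma,\qquad \Gamma=I-Q_S\Xi_S,\qquad \Theta_S=\Gamma'F\Gamma-\Xi_SM_S\Xi_S-\varepsilon\Xi_S.\tag{2.7}$$
The last relation uses $\Psi_S=\Gamma'(I+L+F)\Gamma$ and $(I+L)\Gamma=I+(I-Q_S)\Xi_S$. With $\Pi=\nu^{-1}U_SQ_SY_S$, the resolvent identity also gives
$$H=(I-\Pi)\hat H,\qquad N=(I-\Pi)\hat N(I-\Pi)'-\nu^{-1}U_SM_SU_S'.\tag{2.8}$$

For polynomials of bounded degree in normal variables, all $L^r$ norms are equivalent, with constants independent of the number of variables [9, Theorem 5.10]. This will be applied conditionally. In particular, if $K$ is symmetric, independent of $Y_S$ and $\|K\|_F=O(x)$, then
$$Y_SKY_S'=(\operatorname{tr}K)I+O(x),\qquad KY_S'=O(x).\tag{2.9}$$

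**Lemma 2.5.** *Uniformly in $S$,*

(i) *$\hat H=O(1)$, $\operatorname{tr}\hat H^k=t_k+O(1)$ for fixed $k$, and $L=O(\nu^{-1/2})$;*

(ii) *$\Gamma=I+O(\nu^{-1/2})$, $\Xi_S=L+O(\nu^{-1})$ and $\Psi_S=(t_2/\nu)I+O(\nu^{-1/2})$;*

(iii) *$\|\hat N\|_F=O(\sqrt{\gamma\nu})$ and $\operatorname{tr}\hat N=O(\nu\sqrt\gamma)$.*

*Proof.* (i) Delete the rows in $S$, and mark the parameters of the remaining model by hats. Replacing $\kappa$ by $\kappa e^{-x}$, $x\ge0$, changes $q_i$ into $q_ie^x/(\bar q_i+q_ie^x)$. The derivative of this function lies between $m_ie^{-x}$ and $m_ie^x$. Hence $\hat\kappa=\kappa e^{-x}$ with $x=O(1/\nu)$. It follows that $\hat\nu=\nu+O(1)$, $\hat\gamma=O(\gamma)$ and
$$\hat\kappa\hat\nu=\nu^{-1}\sum_{i\notin S}m_i(\bar q_i+q_ie^x)^{-2}=1+O(\sqrt{\gamma/\nu}).\tag{2.10}$$
Lemma 2.4 for this model gives $\hat H=O(1)$. The other claims follow from $\operatorname{rank}(\hat H-H)\le4$ and (2.9).

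(ii) By (2.7) and (2.9), it is enough to show that $\Gamma=O(1)$. The determinant of $I+Q_SL$ is a convex combination of principal minors of $I+L$, including the empty minor, in which no auxiliary index occurs. By Cramer's rule it therefore suffices to prove $(I+L)^{-1}=O(1)$ for $S\subset\{1,\dots,p\}$. In that case
$$\nu\Sigma_S^{1/2}(I+L)\Sigma_S^{1/2}=P_S(I-P_S)^{-1}.$$
The range of $I-P$ is the image under $\Sigma^{-1/2}$ of a uniformly distributed subspace of dimension $p-n$. Thus $I-P$ is distributed as the projector belonging to $W_p(\nu^{-2}\Sigma^{-1},p-n)$. This model satisfies (2.1) with the same $\nu$ and with $q_i,\bar q_i$ interchanged. So $(I+L)^{-1}$ is distributed as its matrix $I+L$, which is $O(1)$ by (i).

(iii) First let $S=\emptyset$. Write $G=G_1+G_2$, where $G_1$ collects the rows with $q_i>1/2$. Then $E[G_2]=\tau I$, where
$$\tau-1=\frac1\nu\sum_{q_i\le1/2}m_i(\bar q_i^{-2}-1)-\frac1\nu\sum_{q_i>1/2}m_i=O(\varepsilon).$$
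Consider the decomposition
$$N=(1-\tau)H^2-HG_1H-H(G_2-\tau I)H.$$
The first term satisfies both bounds. The matrix $HG_1H$ has trace $\sum m_i\Psi_{ii}$ and squared Frobenius norm $\sum m_im_j\Psi_{ij}^2$, with sums over $q_i,q_j>1/2$. By (ii) these are $O(\varepsilon\nu)$ and $O(\gamma\nu)$.

For the third term put $H_1=(G_1+(1+\tau)I)^{-1}$. Then $H\le\{1+(1+\tau)\|H\|\}H_1$, and Jensen's inequality gives $\operatorname{tr}H_1\le E[t_1\mid G_1]=O(\nu)$. Given $G_1$, the polynomial $\|H_1^{1/2}(G_2-\tau I)H_1^{1/2}\|_F^2$ has mean
$$\sum_{q_i\le1/2}\lambda_i^2\{(\operatorname{tr}H_1)^2+\operatorname{tr}H_1^2\}=O(\gamma\nu),$$
because $\lambda_i\le4m_i/\nu$ in this sum. Hence $\|H^{1/2}(G_2-\tau I)H^{1/2}\|_F=O(\sqrt{\gamma\nu})$. Both bounds follow from $H=O(1)$ and $\|H\|_F=O(\sqrt\nu)$.

For general $S$, apply this result to the reduced model, whose normalized inverse is $\hat\kappa\hat\nu\hat H$, and use (2.10). □

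These preliminary bounds can now be sharpened.

**Lemma 2.6.** *$t_1=\nu+O(\sqrt\gamma)$ and $t_2=\nu+O(\sqrt\gamma)$. Moreover,*
$$\operatorname{tr}\hat N=\operatorname{tr}M_S+O(\sqrt\gamma),\qquad \operatorname{tr}\hat H\hat N=\varepsilon\nu+O(\sqrt{\gamma\nu}),\tag{2.11}$$
$$E[\operatorname{tr}\hat N^2]=(\gamma+\varepsilon^2)\nu-\operatorname{tr}M_S^2+O(\gamma\sqrt\nu).\tag{2.12}$$

*Proof.* By Lemma 2.5, $\beta_1=\sum q_im_i\Psi_{ii}=\varepsilon t_2+O(\varepsilon\sqrt\nu)$. Also $\beta_2=\sum q_im_iu_i'Hu_i/\nu$. With $S=\{i\}$, (2.8) gives
$$u_i'Hu_i/\nu=\Psi_{ii}\Gamma(\bar q_i-q_iF)+\Gamma^2y_i'\hat H\hat Ny_i/\nu.\tag{2.13}$$
This is $O(\bar q_i+\sqrt\gamma)$ by Lemma 2.5 and (2.9). Hence $\beta_k\le\|H\|^{k-2}\beta_2=O(\gamma\nu)$ for fixed $k\ge2$. Furthermore, (2.6) gives $\operatorname{tr}Q^2(I-P)=O(\varepsilon\nu)$ and
$$\operatorname{tr}Q(I-P)Q^2W^+=\sum_iq_i^2m_i^2\Psi_{ii}-\sum_{i,j}q_iq_j^2m_im_j\Xi_{ij}\Psi_{ij}=O(\gamma\nu).$$
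Applying (2.4) successively to $\Delta_0$, $\Delta_*$, $\Delta_1$ and $\Delta_2$ yields
$$t_1-\nu=O(\sqrt\gamma),\quad\beta_0-\nu=O(\sqrt\gamma),\quad t_2-\nu=O(\sqrt\gamma),\quad t_3-(1+\varepsilon)\nu=O(\sqrt{\gamma\nu}).$$
In particular, $\Psi_S=I+O(\nu^{-1/2})$.

By (2.9), both $\Pi\hat N$ and $\Pi\hat N\Pi'=\nu^{-1}U_SQ_SFQ_SU_S'$ are $O(\sqrt\gamma)$. Therefore (2.8) reads
$$\hat N=N+\nu^{-1}U_SM_SU_S'+\mathcal R,\qquad \operatorname{rank}\mathcal R\le8,\quad\mathcal R=O(\sqrt\gamma).\tag{2.14}$$
Taking traces proves the first part of (2.11). The second follows from $\operatorname{tr}HN=t_3-t_2$ and
$$\operatorname{tr}\hat H\hat N-\operatorname{tr}HN=\operatorname{tr}(\hat H-H)\hat N+\operatorname{tr}H(\hat N-N)=O(\sqrt{\gamma\nu}).$$

Now $F=O(\sqrt{\gamma/\nu})$, and (2.13) equals $\bar q_i+\varepsilon+O((\bar q_i+\sqrt\gamma)\nu^{-1/2})$. Hence $\beta_2=\gamma\nu+O(\gamma\sqrt\nu)$. It follows that
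$$\begin{aligned}
\Delta_3-\Delta_2&=\beta_0\operatorname{tr}N^2+(t_3-t_2)(\beta_0-\nu-\beta_1)-t_2\beta_2-(t_1-\nu)(\beta_3-\beta_2)-4\beta_4+3\beta_3\\
&=\nu\operatorname{tr}N^2-(\varepsilon^2+\gamma)\nu^2+O(\gamma\nu^{3/2}).
\end{aligned}$$
The left side has mean zero, which proves (2.12) for $S=\emptyset$.

Finally, $\hat NU_S=\hat N\hat HY_S'\Gamma=O(\sqrt{\gamma\nu})$, so $\nu^{-1}U_S'\hat NU_S=O(\sqrt\gamma)$. Solving (2.14) for $N$ and squaring gives $\operatorname{tr}N^2=\operatorname{tr}\hat N^2+\operatorname{tr}M_S^2+O(\gamma\sqrt\nu)$. □

A centered symmetric normal matrix $Z$ will be said to have *parameter $v$* if $E[Z_{ij}Z_{kl}]=v(\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$.

**Lemma 2.7.** *$\Theta_S=O(\sqrt{\gamma/\nu})$. Let $Z_1,Z_2$ be independent symmetric normal matrices indexed by $S$, with parameters $1/\nu$ and $\gamma/\nu-\operatorname{tr}M_S^2/\nu^2$. Consider a monomial of fixed degree $k$ in the entries of $\Xi_S$ and $\Theta_S$, with $l\le2$ factors from $\Theta_S$. Its expectation changes by $O(\gamma^{l/2}\nu^{-(k+1)/2})$ under the replacement*
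$$\Xi_S\to Z_1,\qquad\Theta_S\to Z_2-Z_1M_SZ_1+\nu^{-1}(\operatorname{tr}M_S)I.\tag{2.15}$$

*Proof.* Let $K_1=\hat H$, $K_2=\hat N-\varepsilon\hat H$ and $\hat Z_j=\nu^{-1}\{Y_SK_jY_S'-(\operatorname{tr}K_j)I\}$. Then $\hat Z_1=O(\nu^{-1/2})$ and $\hat Z_2=O(\sqrt{\gamma/\nu})$. By (2.7) and (2.11),
$$\Xi_S=\hat Z_1+O(1/\nu),\qquad\Theta_S=\hat Z_2-\hat Z_1M_S\hat Z_1+\nu^{-1}(\operatorname{tr}M_S)I+O(\sqrt\gamma/\nu).$$
Since $M_S=O(\sqrt{\gamma\nu})$, the first claim follows, and it remains to compare the moments of $(\hat Z_1,\hat Z_2)$ and $(Z_1,Z_2)$.

Condition on $\hat H$ and expand a moment in cumulants. A cumulant of order $h\ge2$ with $j\le2$ entries from $\hat Z_2$ is a bounded multiple of
$$\nu^{-h}\operatorname{tr}K_1^{h-j}K_2^j=O(\gamma^{j/2}\nu^{1-h}).$$
Terms containing a cumulant of order at least three are therefore within the stated error. For the pairings, Lemmas 2.5 and 2.6 give
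$$\operatorname{tr}K_1^2=\nu+O(1),\quad\operatorname{tr}K_1K_2=O(\sqrt{\gamma\nu}),\quad E[\operatorname{tr}K_2^2]=\gamma\nu-\operatorname{tr}M_S^2+O(\gamma\sqrt\nu).$$
The factor $\operatorname{tr}K_2^2$ occurs at most once in a pairing, so only its mean is needed. □

Covariances between different diagonal entries are too small to be read directly from Lemma 2.7. They are reached through an exact identity obtained by rotating pairs of rows. For distinct indices $i,i'$ put
$$x=q_i-q_{i'},\qquad h=m_i-m_{i'}+\varepsilon x,\qquad w=|x|+(m_i+m_{i'})/\sqrt\gamma,$$
and call $w$ the *weight* of the pair. Then $|x|\le w$ and $|h|\le\sqrt\gamma\,w$.

**Lemma 2.8.** *Let $i,i',j,j'$ be distinct, and let $\tilde x,\tilde h,\tilde w$ belong to the pair $j,j'$. Let $\Phi,\Lambda\in\{\Xi,\Theta\}$, with $l$ of them equal to $\Theta$. Up to an error $O(\gamma^{l/2}w\tilde w\nu^{-1/2})$,*
$$\nu^2\operatorname{Cov}(\Phi_{ii}-\Phi_{i'i'},\Lambda_{jj}-\Lambda_{j'j'})=\begin{cases}2x\tilde x,&(\Phi,\Lambda)=(\Xi,\Xi),\\2x\tilde h,&(\Phi,\Lambda)=(\Theta,\Xi),\\4\gamma x\tilde x+2h\tilde h,&(\Phi,\Lambda)=(\Theta,\Theta).\end{cases}$$

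*Proof.* Label the indices $1,2,3,4$, let $S$ consist of them, and drop the subscript $S$. The formulas (2.7) are equivariant under simultaneous orthogonal conjugation of $L,F,Q,M$. When $L,F$ are fixed and $Q,M$ vary independently,
$$d\Xi=-\Xi\,dQ\,\Xi,\qquad d\Theta=-\Xi\,dQ\,\Theta-\Theta\,dQ\,\Xi-\Xi(dM+\varepsilon\,dQ)\Xi .$$
Let $J=e_1e_2'-e_2e_1'$ and $T=e_1e_2'+e_2e_1'$. The commutators of $J$ with $Q$ and with $M+\varepsilon Q$ are $-xT$ and $-hT$. Hence, along the rotation $Y\mapsto e^{tJ}Y$, a polynomial in the entries of $\Xi,\Theta$ is differentiated by $\mathcal J-\mathcal D$, where the derivations $\mathcal J,\mathcal D$ are given by
$$\mathcal J\Phi=J\Phi-\Phi J,\qquad\mathcal D\Xi=x\,\Xi T\Xi,\qquad\mathcal D\Theta=x(\Xi T\Theta+\Theta T\Xi)+h\,\Xi T\Xi .$$
The rotation preserves the distribution, so $E[\mathcal Jg]=E[\mathcal Dg]$ for polynomials $g$ of bounded degree.

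Define $\tilde{\mathcal J},\tilde{\mathcal D}$ in the same way from the pair $3,4$. Since the pairs are disjoint, $\tilde{\mathcal J}$ commutes with $\mathcal D$, and so $E[\mathcal J\tilde{\mathcal J}g]=E[\tilde{\mathcal D}\mathcal Dg]$. Take $g=\Phi_{12}\Lambda_{34}$ and note that $\mathcal J\Phi_{12}=\Phi_{22}-\Phi_{11}$. The required covariance equals
$$\operatorname{Cov}(\mathcal D\Phi_{12},\tilde{\mathcal D}\Lambda_{34})+E[\Lambda_{34}\tilde{\mathcal D}\mathcal D\Phi_{12}]+E[\Phi_{12}\tilde{\mathcal D}\mathcal D\Lambda_{34}]+E[\tilde{\mathcal D}\Phi_{12}\,\mathcal D\Lambda_{34}].\tag{2.16}$$
This is a combination of fourth moments and products of two second moments. A term with $l-k$ factors from $\Theta$ has coefficient $O(\gamma^{k/2}w\tilde w)$. Thus the replacement (2.15) changes (2.16) by $O(\gamma^{l/2}w\tilde w\nu^{-5/2})$.

Next set $M=0$ in (2.15) and in the parameter of $Z_2$. A moment of even degree with exactly one factor from $\Theta$ is zero before and after this change, by parity. A fourth moment with two such factors changes by $O(\sqrt\gamma\,\nu^{-5/2}\operatorname{tr}M)$. Its coefficient is a bounded multiple of $x\tilde x$, and $|x\tilde x|\operatorname{tr}M\le\sqrt\gamma\,w\tilde w$. This change is therefore also within the error.

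It remains to evaluate (2.16) for independent normal $\Xi,\Theta$ with parameters $1/\nu$ and $\gamma/\nu$. The first term vanishes because it involves two disjoint blocks. The second vanishes because $\tilde{\mathcal D}\mathcal D\Phi_{12}$ contains no entry in position $(3,4)$, and the third vanishes for the analogous reason. For the last term put
$$g_1=\Xi_{13}\Xi_{24}+\Xi_{14}\Xi_{23},\qquad g_2=\Xi_{13}\Theta_{24}+\Xi_{14}\Theta_{23}+\Theta_{13}\Xi_{24}+\Theta_{14}\Xi_{23}.$$
Then $\mathcal D\Xi_{34}=xg_1$ and $\mathcal D\Theta_{34}=xg_2+hg_1$. Likewise $\tilde{\mathcal D}\Xi_{12}=\tilde xg_1$ and $\tilde{\mathcal D}\Theta_{12}=\tilde xg_2+\tilde hg_1$. The result follows from $E[g_1^2]=2/\nu^2$, $E[g_1g_2]=0$ and $E[g_2^2]=4\gamma/\nu^2$. □

## 3. Main results

### 3.1. Optimal bounds for $E[W^+]$

No condition on $\nu$ is needed in this subsection, and the scaling (2.1) is not imposed. Let $R$ be the ratio of independent $\chi^2_n$ and $\chi^2_{p-n}$ variables, and put
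$$\varphi(s)=\frac1{p-n-1}E\Big[\frac{sR(1+R)}{(1+sR)^2}\Big],\qquad s>0 .$$
The first two moments of the beta variable $R/(1+R)$ give
$$\varphi(1)=a_1,\qquad\varphi'(1)=a_1\frac{p-2n-2}{p+2}.\tag{3.1}$$
Up to a constant, $\varphi(e^x)$ is the integral over $y\in\mathbb R$ of the log-concave function $e^{x+y}(1+e^{x+y})^{-2}e^{ny/2}(1+e^y)^{1-p/2}$. Marginals of log-concave functions are log-concave [12], so $\log\varphi(e^x)$ is concave.

**Theorem 3.1.** *Let $W\sim W_p(\Sigma,n)$, $p>n+1$, and $\sigma_-I_p\le\Sigma\le\sigma_+I_p$ with $\sigma_->0$. In an orthonormal eigenbasis of $\Sigma$, the matrix $E[W^+]$ is diagonal. Its entry $\mu_i$ corresponding to $\lambda_i$ satisfies*
$$\frac1{\sigma_+}\min\{\varphi(\lambda_i/\sigma_+),a_1\}\le\mu_i\le\frac1{\sigma_-}\max_{1\le s\le\lambda_i/\sigma_-}\varphi(s).\tag{3.2}$$
*In particular,*
$$\frac1{\sigma_+}\min\{\varphi(\sigma_-/\sigma_+),a_1\}\,I_p\le E[W^+]\le\frac1{\sigma_-}\max_{1\le s\le\sigma_+/\sigma_-}\varphi(s)\,I_p.\tag{3.3}$$
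*For all such $n,p,\sigma_-,\sigma_+$, each constant in (3.3) is attained by an admissible $\Sigma$.*

*Proof.* Take $\Sigma$ diagonal. Changing signs of rows of $X$ shows that $E[W^+]$ is diagonal.

The first step is the reduction used in [8]. Write $X=ZV^{1/2}$ with $V=X'\Sigma^{-1}X\sim W_n(I_n,p)$. Then $Z$ is independent of $V$, $Z'\Sigma^{-1}Z=I_n$ and $W^+=Z(Z'Z)^{-1}V^{-1}(Z'Z)^{-1}Z'$. Therefore
$$(p-n-1)E[W^+]=E[P\Sigma^{-1}P].$$
Since $\sum_{j\ne i}P_{ij}^2=P_{ii}(1-P_{ii})$, it follows that
$$E\Big[\frac{P_{ii}^2}{\lambda_i}+\frac{P_{ii}(1-P_{ii})}{\sigma_+}\Big]\le(p-n-1)\mu_i\le E\Big[\frac{P_{ii}^2}{\lambda_i}+\frac{P_{ii}(1-P_{ii})}{\sigma_-}\Big].\tag{3.4}$$

Let $S=\{i\}$. Then $P_{ii}/(1-P_{ii})=\lambda_iy_i'\hat Hy_i$. By orthogonal invariance this is distributed as $\lambda_i\chi_n^2\hat H_{11}$, with independent factors. The variable $1/\hat H_{11}$ is the squared distance from the first column of the reduced $(p-1)\times n$ matrix to the span of the other columns. Given those columns, it is distributed as $\sum_{k=1}^{p-n}\rho_kg_k^2$, with a standard normal vector $g$ and $\rho_k\in[\sigma_-,\sigma_+]$.

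The length and direction of $g$ are independent. Hence $1/\hat H_{11}$ is distributed as $z\chi^2_{p-n}$, with an independent $z\in[\sigma_-,\sigma_+]$. Thus $P_{ii}$ is distributed as
$$\pi_s=\frac{sR}{1+sR},\qquad s=\lambda_i/z\ \text{ independent of }R.$$
For fixed $s$, one has $(p-n-1)\varphi(s)=E[\pi_s^2/s+\pi_s(1-\pi_s)]$.

Multiply the right side of (3.4) by $\sigma_-$ and condition on $s$. If $s\ge1$, then $\sigma_-/\lambda_i\le1/s$ gives the bound $(p-n-1)\varphi(s)$. If $s<1$, the integrand is at most $\pi_s\le\pi_1$, which gives $(p-n-1)\varphi(1)$. This proves the upper bound in (3.2).

Multiply the left side by $\sigma_+$. If $s\le1$, use $\sigma_+/\lambda_i\ge1/s$. If $s>1$, the integrand is at least $\pi_s\ge\pi_1$. So $\sigma_+\mu_i$ is at least the minimum of $\varphi$ on $[\lambda_i/\sigma_+,1]$. By log-concavity the minimum on an interval is taken at an endpoint. This proves (3.2) and (3.3).

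Finally, for $\Sigma=\sigma\operatorname{diag}(s,1,\dots,1)$, the same calculation shows that the first diagonal entry of $E[W^+]$ equals $\varphi(s)/\sigma$. Taking $\sigma=\sigma_-$ or $\sigma=\sigma_+$, with the extremal $s$, proves attainment. □

Directly from the definition, $\varphi(s)\ge a_1s$ for $s\le1$, and $\varphi(s)\le\min\{a_1s,(p-n-1)^{-1}\}$ for $s\ge1$. Thus (3.2) implies all three inequalities in Proposition 1.1 (i). In the range covered by the next corollary, the last of them improves by the factor $n/p$.

**Corollary 3.2.** *Let $p>n+1$. The inequality $E[W^+]\le a_1\lambda_p^{-1}I_p$ holds for all $\Sigma>0$ if and only if $p\le2n+2$.*

*Proof.* By Theorem 3.1, the inequality holds for all $\Sigma$ exactly when $\varphi(s)\le\varphi(1)$ for $s\ge1$. By log-concavity this is equivalent to $\varphi'(1)\le0$. Now use (3.1). □

### 3.2. Upper and lower bounds for $D[W^+]$

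Return to the normalization (2.1). Let $\Xi^\circ$ and $\Theta^\circ$ be the leading $p\times p$ blocks of $\Xi-\xi I$ and $\Theta-\theta I$, where
$$\xi=t_1/\nu-1,\qquad\theta=t_2/\nu-1-(1+\varepsilon)\xi .$$
For an auxiliary index $o$, these scalars are the conditional means of $\Xi_{oo}$ and $\Theta_{oo}$ given $X$. Both are $O(\sqrt\gamma/\nu)$ by Lemma 2.6.

**Lemma 3.3.** *Let $B,C$ be symmetric $p\times p$ matrices and $\eta=\nu^{-1/2}(\|C\|_Q^2+\gamma\|B\|_Q^2)$. Then*
$$D[\operatorname{tr}C\Xi^\circ+\operatorname{tr}B\Theta^\circ]=2\|C+\ell(B)M\|_Q^2+2\gamma\|B\|_Q^2+2\langle B,M\rangle^2+\frac4{\nu^2}\operatorname{tr}B^2M^2+O(\eta).$$

*Proof.* Put $\zeta_{ij}=C_{ij}\Xi^\circ_{ij}+B_{ij}\Theta^\circ_{ij}$. Sign changes of rows show that the $\zeta_{ij}$, $i<j$, are uncorrelated with each other and with all $\zeta_{kk}$. Lemma 2.7 gives
$$D[\Xi^\circ_{ij}]=\frac{1+\delta_{ij}}\nu+O(\nu^{-3/2}),\qquad\operatorname{Cov}(\Xi^\circ_{ij},\Theta^\circ_{ij})=O(\sqrt\gamma\,\nu^{-3/2}),$$
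$$D[\Theta^\circ_{ij}]=(1+\delta_{ij})\Big(\frac\gamma\nu+\frac{m_i^2+m_j^2}{\nu^2}\Big)+\frac{2\delta_{ij}m_i^2}{\nu^2}+O(\gamma\nu^{-3/2}).$$
Hence $4\sum_{i<j}D[\zeta_{ij}]+\sum_iD[\zeta_{ii}]$ equals
$$\frac2\nu(\operatorname{tr}C^2+\gamma\operatorname{tr}B^2)+\frac4{\nu^2}\operatorname{tr}B^2M^2+\frac2{\nu^2}\sum_iB_{ii}^2m_i^2+O(\eta).\tag{3.5}$$

It remains to sum $\operatorname{Cov}(\zeta_{ii},\zeta_{jj})$ over $i\ne j$. Write $b_i=B_{ii}$, $c_i=C_{ii}$, $h_i=m_i+\varepsilon q_i$ and
$$k_{ij}=\frac2{\nu^2}\big\{(c_ic_j+2\gamma b_ib_j)q_iq_j+b_ic_jq_ih_j+c_ib_jh_iq_j+b_ib_jh_ih_j\big\}.$$
It will be shown that
$$\sum_{i\ne j}\{\operatorname{Cov}(\zeta_{ii},\zeta_{jj})-k_{ij}\}=O(\eta).\tag{3.6}$$

Fix a partition of $\{1,\dots,p\}$ into sets $\mathcal I$ and $\mathcal K$, and consider the terms with $i\in\mathcal I$, $j\in\mathcal K$. Replace $\xi,\theta$ by $\Xi_{oo},\Theta_{oo}$, with $o=p+1$ in $\zeta_{ii}$ and $o=p+2$ in $\zeta_{jj}$. This does not alter the covariances, because the auxiliary rows are independent given $X$.

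Let $\mathcal I_1=\{i\in\mathcal I:q_i>1/2\}$, let $i_*$ maximize $q_i$ on $\mathcal I_1$, and put $s=\sum_{\mathcal I_1}b_i$. Then
$$\sum_{\mathcal I}b_i(\Theta_{ii}-\Theta_{oo})=\sum_{\mathcal I\setminus\mathcal I_1}b_i(\Theta_{ii}-\Theta_{oo})+\sum_{\mathcal I_1\setminus\{i_*\}}b_i(\Theta_{ii}-\Theta_{i_*i_*})+s(\Theta_{i_*i_*}-\Theta_{oo}),$$
where the last two terms are absent if $\mathcal I_1$ is empty. Since $m_{i_*}\le m_i$ on $\mathcal I_1$, the pairs in the two sums on the right have weight at most $2m_i+2m_i/\sqrt\gamma$. The weight of the last pair, multiplied by $|s|$, is at most $|s|+\sum_{\mathcal I}|b_i|m_i/\sqrt\gamma$.

Let $B_{\mathcal I}$ be the diagonal matrix with entries $b_i$ on $\mathcal I$ and zero elsewhere. Then
$$|s|\le\nu|\ell(B_{\mathcal I})|+2\sum_{\mathcal I}|b_i|m_i,\qquad\sum_{\mathcal I}|b_i|m_i\le\nu\sqrt\gamma\,\|B_{\mathcal I}\|_Q .$$
So the weights, multiplied by the absolute values of their coefficients, add up to $O(\nu\|B_{\mathcal I}\|_Q)$.

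Decompose the sums involving $C$ or $\mathcal K$ in the same way, and apply Lemma 2.8 term by term. Its main terms are bilinear in differences of the $q_i$ and $h_i$, and $q_o=h_o=0$. They therefore add up to $\sum_{\mathcal I\times\mathcal K}k_{ij}$. The total error is
$$O(\nu^{-1/2})\,(\|C_{\mathcal I}\|_Q+\sqrt\gamma\|B_{\mathcal I}\|_Q)(\|C_{\mathcal K}\|_Q+\sqrt\gamma\|B_{\mathcal K}\|_Q).$$

Now average over all subsets $\mathcal I$, as in the usual decoupling argument [13, Section 6.1]. Each ordered pair $i\ne j$ is counted with probability $1/4$. The average of $\|B_{\mathcal I}\|_Q^2$ is
$$\frac1{2\nu}\sum b_i^2+\frac14\ell(B)^2+\frac1{4\nu^2}\sum b_i^2q_i^2\le\|B\|_Q^2,$$
and similarly for the other three norms. The Cauchy–Schwarz inequality gives (3.6).

Finally, $\nu^{-1}\sum b_ih_i=\langle B,M\rangle$, so
$$\sum_{i,j}k_{ij}=2\ell(C)^2+4\ell(B)\langle C,M\rangle+4\gamma\ell(B)^2+2\langle B,M\rangle^2,$$
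whereas $\sum_ik_{ii}=2\nu^{-2}\sum b_i^2m_i^2+O(\eta)$. Adding $\sum_{i\ne j}k_{ij}$ to (3.5) and using $\|M\|_Q^2=\gamma$ completes the proof. □

Now let $\Sigma>0$ be arbitrary. To a symmetric $p\times p$ matrix $A$ associate
$$a=\nu^{-1}\operatorname{tr}AM,\qquad B=M^{1/2}AM^{1/2}-aM,\qquad C=(1+\varepsilon)B-QB-BQ+\{3\ell(B)-a\}M.$$
Let $\mathcal V$ be the symmetric $p^2\times p^2$ matrix which annihilates vectorized skew-symmetric matrices and satisfies, for symmetric $A$,
$$\operatorname{vec}'A\;\mathcal V\operatorname{vec}A=\frac2{\kappa^2\nu^2}\Big\{\|C\|_Q^2+\gamma\|B\|_Q^2+\langle B,M\rangle^2+\frac2{\nu^2}\operatorname{tr}B^2M^2\Big\}.\tag{3.7}$$

**Theorem 3.4.** *There are absolute constants $c$ and $\nu_0$ with the following property. If $W\sim W_p(\Sigma,n)$, $p>n$, $\Sigma>0$ and $\nu\ge\nu_0$, then*
$$(1-c\nu^{-1/2})\mathcal V\le D[W^+]\le(1+c\nu^{-1/2})\mathcal V .$$

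*Proof.* The statement is invariant under rotation and scaling of $\Sigma$, so (2.1) may be assumed. It suffices to compare $D[\operatorname{tr}AW^+]$ with (3.7) for symmetric $A$.

Put $C_0=(1+\varepsilon)B-QB-BQ$. Then $\operatorname{tr}B=0$ and $\operatorname{tr}C_0=-2\nu\ell(B)$. By (2.5) and (2.6),
$$\operatorname{tr}AW^+=at_1+\operatorname{tr}C_0\Xi^\circ-2\ell(B)(t_1-\nu)+\operatorname{tr}B\Theta^\circ .$$
Since $\operatorname{tr}P=\operatorname{tr}Q$, (2.6) also gives $t_1-\nu=-\operatorname{tr}M\Xi^\circ$. This yields the exact representation
$$\operatorname{tr}AW^+=a\nu+\operatorname{tr}\{C-\ell(B)M\}\Xi^\circ+\operatorname{tr}B\Theta^\circ .$$
By Lemma 3.3, its variance equals (3.7) up to $O(\nu^{-1/2})$ times
$$\|C-\ell(B)M\|_Q^2+\gamma\|B\|_Q^2\le2\|C\|_Q^2+3\gamma\|B\|_Q^2 .$$
All terms in (3.7) are nonnegative, so the relative error is $O(\nu^{-1/2})$, uniformly in $A$. □

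For example, if $\Sigma=I_p$, then $\varepsilon=\gamma=n/p$ and $\kappa\nu=(p-n)^2/p$. For $\operatorname{tr}A=0$, formula (3.7) becomes $2n(p^2-np+n^2)\operatorname{tr}A^2/\{p^3(p-n)^3\}$, which is the leading term of the exact result in [6]. For the quadratic forms of Proposition 1.1 (ii), the theorem has the following consequence.

**Corollary 3.5.** *Let $\nu\ge\nu_0$ and $\alpha\ne0$. Let $v_i$ be the coordinates of $v=M^{1/2}\alpha/(\alpha'M\alpha)^{1/2}$ in an orthonormal eigenbasis of $\Sigma$. Then*
$$\frac{D[\alpha'W^+\alpha]}{(E[\alpha'W^+\alpha])^2}=\frac2\nu\Big\{\gamma+\sum_{i,j}v_i^2v_j^2(1+\varepsilon-q_i-q_j)^2\Big\}+O(\nu^{-3/2}).$$

*Proof.* Assume (2.1) and $\alpha'M\alpha=1$. Lemma 2.7 and (2.5) give $E[\Psi_{ii}]=1+O(1/\nu)$. Hence $E[\alpha'W^+\alpha]=1+O(1/\nu)$, in agreement with the limit found in [4].

For $A=\alpha\alpha'$ one has $a=1/\nu$ and $B=vv'-M/\nu$. Thus $\ell(B)$ and $\langle B,M\rangle$ are $O(1/\nu)$, and $\operatorname{tr}B^2=1+O(1/\nu)$. Moreover, $C_{ij}=v_iv_j(1+\varepsilon-q_i-q_j)+O(\delta_{ij}m_i/\nu)$. Insert these relations in (3.7). □

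In contrast, the bound in Proposition 1.1 (ii) is at least $(1-\lambda_p^2/\lambda_1^2)(E[\alpha'W^+\alpha])^2$. This follows from Proposition 1.1 (i), together with $d_1\ge a_1^2$ and $d_0\ge(p-n-1)^{-2}\ge a_1^2$. For $\nu\ge\nu_0$, that bound therefore exceeds the true variance by at least a constant multiple of $(1-\lambda_p^2/\lambda_1^2)\nu$, for every $\alpha\neq0$.

By Lemma 2.2, $\nu$ is of order $\min\{n,p-n\}$ when $\lambda_1/\lambda_p$ is bounded. It is of order $n$ when $\lambda_i=i^{-s}$ with fixed $s>0$ and $p\ge2n$. The assumption on $\nu$ cannot simply be dropped, since $W^+$ has infinite second moments for $p\le n+3$. The constants $c$ and $\nu_0$ have not been evaluated, and the rate $\nu^{-1/2}$ is not claimed to be optimal.
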